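# The Exact Price of Limited Memory for Affine Policies in Multi-stage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-dimensional, constrained, multi-stage robust optimization with convex costs, one optimal policy is memoryless but nonlinear. Another, due to Bertsimas, Iancu and Parrilo, is affine but depends on the entire disturbance history. In this paper, we determine exactly what is lost by requiring an affine policy with small memory. Over a horizon $T$, the worst-case ratio between the cost of the best affine controller with $m$ internal states and the min-max optimum equals $1$ if $T\le 2m+2$, and $1+\frac1{m+1}$ otherwise. In particular, affine state feedback is within a factor of two, and $1/\varepsilon$ internal states give accuracy $\varepsilon$ for every horizon, with all constraints satisfied exactly. The proof interpolates the Dynamic Programming policy along $m+2$ scenarios, selected by a fixed-point argument. For piecewise affine costs and fixed $m$, we also obtain a polynomial algorithm that comes arbitrarily close to the guarantee.

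## 1. Introduction.

Policies that are affine in the observed disturbances are a standard tool for sequential decisions under uncertainty, both in operations research (Ben-Tal et al. 2004) and in control (Goulart et al. 2006). They can be computed by convex optimization, but they replace the physical state by a history that grows with time. Our purpose is to find out how much of this history has to be kept. We work with the basic model in which such policies are known to be optimal.

**Problem 1.1.** *Consider the scalar system*
$$x_{k+1}=x_k+u_k+w_k,\qquad u_k\in[L_k,U_k],\qquad w_k\in\mathcal W_k=[\underline w_k,\overline w_k],\qquad k=1,\dots,T,$$
*with $x_1$ given and all bounds finite. The control $u_k$ may depend on $w_1,\dots,w_{k-1}$. The goal is to minimize the worst-case value of*
$$\sum_{k=1}^T\big[c_k(u_k)+h_k(x_{k+1})\big].$$
*The function $c_k$ is convex, continuous and nonnegative on $[L_k,U_k]$. The function $h_k$ has the same properties on a closed interval, possibly $\mathbb R$, which represents a state constraint. Both equal $+\infty$ elsewhere. The min-max value $J^*$ is assumed finite.*

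Dynamics with arbitrary nonzero, time-varying coefficients reduce to this form by rescaling. Nonnegativity can be arranged by adding constants, since the reachable states are bounded. It is imposed so that ratios of costs are meaningful. The standard example is capacitated inventory management with ordering, holding and backlogging costs.

Dynamic Programming solves Problem 1.1 by a nonlinear feedback $u_k^*(x_k)$. Bertsimas, Iancu and Parrilo (2010) proved, for linear $c_k$, that a policy affine in $w_1,\dots,w_{k-1}$ also attains $J^*$. They motivate enlarging the state by the simpler form of the resulting policy. We ask about the terms of this exchange: *how well can an affine controller perform if it may store only $m$ numbers besides $x_k$?*

**Definition 1.1.** *An* affine controller of order $m$ *has a memory $s_k\in\mathbb R^m$, with $s_1$ fixed, and is given by*
$$u_k=F_k(x_k,s_k),\qquad s_{k+1}=G_k(x_k,s_k,w_k),$$
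*where $F_k$ and $G_k$ are affine maps.*

This is the usual order of a dynamic state feedback. Indeed, if $g_k$ is the coefficient of $w_k$ in $G_k$, then storing $s_{k+1}-g_kx_{k+1}$ removes the explicit use of $w_k$. Order zero is affine state feedback.

The closest earlier results are the following. Iancu, Sharma and Sviridenko (2013) explained the optimality of affine policies through supermodularity and extended it to convex control costs, again using the full history. Lu and Sturt (2022) proved that, in several inventory models, including the newsvendor case of Problem 1.1, some optimal affine policy has only $O(T)$ nonzero coefficients. Such a policy may still have to hold a number of disturbances proportional to $T$ at once. Bandi et al. (2019) shorten the history by dividing the horizon into subperiods. In $\ell_1$ control, optimal linear state feedback can require arbitrarily high order (Diaz-Bobillo and Dahleh 1992), although memoryless nonlinear feedback does as well (Shamma 1993). We know of no earlier performance guarantee for Problem 1.1 in terms of the order of the controller.

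Our main result, Theorem 3.1, gives the exact worst-case ratio for every order and every horizon. Its proof does not use the optimality of affine policies, which it recovers as the limit $m\to\infty$. Two ingredients are borrowed. The inequality in Lemma 4.2(i) is the greedy bound behind the Lovász (1983) extension, and versions of it are used by Bertsimas et al. (2010) and Iancu et al. (2013). Forecasting an adversary by a fixed point is an idea from the theory of deterministic calibration (Kakade and Foster 2008).

Section 2 collects the facts we need from Dynamic Programming. Section 3 states the main result, and Section 4 proves it. Section 5 relates memory to the number of pieces in an approximate value function, and derives an algorithm. Section 6 concludes.

## 2. Dynamic Programming Solution.

For a closed convex function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$, define
$$(B_k\psi)(x)=\min_u\Big\{c_k(u)+\max_{w\in\mathcal W_k}\big[h_k(x+u+w)+\psi(x+u+w)\big]\Big\}.$$
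The optimal value functions are $J^*_{T+1}=0$ and $J_k^*=B_kJ^*_{k+1}$, and $J^*=J_1^*(x_1)$. Wherever $J_k^*(x)$ is finite, let $u_k^*(x)$ be the smallest minimizer. The following properties are standard, and are proved in the Appendix.

* **P1.** $B_k$ preserves closed convexity, is monotone, and commutes with adding constants.
* **P2.** If $x\le x'$ lie in the domain of $J_k^*$, then $0\le u_k^*(x)-u_k^*(x')\le x'-x$.
* **P3.** Under the policy $u^*$, every disturbance sequence keeps $x_k$ in the domain of $J_k^*$ and has total cost at most $J^*$. The states, controls and stage costs depend continuously on the sequence.

## 3. Performance of Affine Controllers of Order $m$.

**Theorem 3.1.** *Let $m\ge0$ and $T\ge1$.*

*(i) Every instance of Problem 1.1 has a robustly feasible affine controller of order $m$ with worst-case cost at most*
$$\Big(1+\frac1{m+1}\Big)J^*.$$

*(ii) If $T\le2m+2$, there is such a controller with worst-case cost $J^*$.*

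*(iii) If $T\ge2m+3$, the factor in (i) cannot be reduced. This holds even for inventory problems with linear ordering, holding and backlogging costs and no state constraints.*

The theorem has the following consequences.

* *Exact optimality is expensive.* It requires $\lceil T/2\rceil-1$ internal states in the worst case.
* *Near-optimality is cheap.* A relative error $\varepsilon$ requires only $\lceil1/\varepsilon\rceil-1$ internal states, whatever the horizon and the data.
* *The loss does not accumulate.* The ratio reaches its largest value at the first horizon where any loss is possible.

The controller in (i) maintains $m+1$ exponentially smoothed averages of the past disturbances, with time-varying smoothing constants, and applies an affine function of them. One average need not be stored, because $x_k$ supplies the missing information. The form of the memory matters. We show in Section 4.5 that remembering any fixed number of the most recent periods leaves the worst-case ratio at $2$.

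## 4. Proof of Main Theorem.

Throughout, $n=m+1$. Any $n+1$ nested disturbance scenarios, running from the lowest to the highest, determine a feasible controller of order $m$ (Section 4.1) and an affine upper bound on its cost (Section 4.2). For any one disturbance sequence, we can choose the scenarios so that this bound is small at that sequence. A fixed point then makes the chosen sequence the worst one (Section 4.3). Section 4.4 deduces parts (i) and (ii), and Section 4.5 proves part (iii).

We write
$$w_k=\underline w_k+\delta_k\omega_k,\qquad \delta_k=\overline w_k-\underline w_k,\qquad \omega_k\in[0,1].$$

### 4.1. Construction of the Affine Control Law.

A *splitting* is an array $a=(a_{k,j})$, for $k\le T$ and $j\le n$, with $a_{k,j}\ge0$ and $\sum_ja_{k,j}=1$. It defines the scenarios
$$w_k^i=\underline w_k+\delta_k(a_{k,1}+\dots+a_{k,i}),\qquad i=0,\dots,n.$$
Let $x_k^i$ and $u_k^i$ be the states and controls produced by $u^*$ in scenario $i$, and put
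$$X_{k,j}=x_k^j-x_k^{j-1},\qquad D_{k,j}=u_k^{j-1}-u_k^j.$$
The dynamics and **P2** give, by induction on $k$,
$$X_{1,j}=0,\qquad 0\le D_{k,j}\le X_{k,j},\qquad X_{k+1,j}=X_{k,j}-D_{k,j}+\delta_ka_{k,j}.\tag{1}$$

We say that gains $\mu\in[0,1]^{T\times n}$ are *matched* to $a$ if, for all $k$ and $j$,
$$\mu_{k,j}X_{k+1,j}=\delta_ka_{k,j},\qquad\text{or equivalently}\qquad(1-\mu_{k,j})X_{k+1,j}=X_{k,j}-D_{k,j}.\tag{2}$$
Matched gains exist, since $0\le\delta_ka_{k,j}\le X_{k+1,j}$. For $r\in[0,1]^n$, define
$$\hat x_k(r)=x_k^0+\sum_jX_{k,j}r_j,\qquad \hat u_k(r)=u_k^0-\sum_jD_{k,j}r_j.$$

> **Algorithm 1.** *The controller defined by a splitting $a$ and matched gains $\mu$.*
>
> 1. Set $r_1=0\in\mathbb R^n$.
> 2. At time $k$, apply $u_k=\hat u_k(r_k)$.
> 3. After observing the disturbance, set $r_{k+1,j}=(1-\mu_{k,j})\,r_{k,j}+\mu_{k,j}\,\omega_k$ for every $j$.

**Lemma 4.1.** *Under Algorithm 1, $r_k\in[0,1]^n$ and $x_k=\hat x_k(r_k)$ for all $k$. The controller is robustly feasible and has order $m$.*

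*Proof.* Take any $r\in[0,1]^n$ and $\omega\in[0,1]$, and let $r^+$ be the result of step 3 at time $k$. Then $r^+\in[0,1]^n$. By (2),
$$\hat x_{k+1}(r^+)=x^0_{k+1}+\sum_j(X_{k,j}-D_{k,j})r_j+\delta_k\omega=\hat x_k(r)+\hat u_k(r)+\underline w_k+\delta_k\omega.\tag{3}$$
The first claim follows by induction. It implies $x_k\in[x_k^0,x_k^n]$ and $u_k\in[u_k^n,u_k^0]$. The endpoints of these intervals are feasible by **P3**, so all constraints hold.

To find the order, put $s_{k,j}=X_{k,j}r_{k,j}$ and $\kappa_{k,j}=D_{k,j}/X_{k,j}$, with $0/0=0$. Then
$$u_k=u_k^0-\sum_j\kappa_{k,j}s_{k,j},\qquad s_{k+1,j}=(1-\kappa_{k,j})s_{k,j}+a_{k,j}(w_k-\underline w_k).$$
Since $s_{k,n}=x_k-x_k^0-\sum_{j<n}s_{k,j}$, only $n-1=m$ numbers have to be stored. ∎

### 4.2. Construction of the Affine Stage Costs.

Cover $[0,1]$, from right to left, by the intervals
$$I_j=\Big[\frac{n-j}n,\ \frac{n-j+1}n\Big],\qquad j=1,\dots,n.$$

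**Lemma 4.2.** *Let $t_0,\dots,t_n$ be a monotone sequence, and let $f$ be finite, convex and nonnegative on an interval containing it. For $r\in[0,1]^n$, put*
$$\hat f(r)=f(t_0)+\sum_{j=1}^n\big(f(t_j)-f(t_{j-1})\big)r_j.$$

*(i) We have $f\big(t_0+\sum_j(t_j-t_{j-1})r_j\big)\le\hat f(r)\le f(t_0)+f(t_n)$.*

*(ii) If $r_j\in I_j$ whenever $t_j\ne t_{j-1}$, then $\hat f(r)\le\frac1n\sum_{i=0}^nf(t_i)$.*

*Proof.* By reflection, we may assume that $b_j=t_j-t_{j-1}\ge0$. Let $\Delta_j=f(t_j)-f(t_{j-1})$ and $y_j=t_0+\sum_{i\le j}b_ir_i\in[t_0,t_j]$. A convex function has increasing increments, so
$$f(y_j)-f(y_{j-1})\le f(t_{j-1}+b_jr_j)-f(t_{j-1})\le\Delta_jr_j.$$
Summing over $j$ gives the first inequality in (i).

By convexity, the sequence $f(t_i)$ is first nonincreasing and then nondecreasing. Hence
$$\sum_j\max(\Delta_j,0)=f(t_n)-\min_if(t_i)\le f(t_n),\tag{4}$$
which gives the second inequality.

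Under the hypothesis of (ii), $\Delta_jr_j\le\frac{n-j}n\Delta_j+\frac1n\max(\Delta_j,0)$ for every $j$. Moreover,
$$f(t_0)+\sum_j\frac{n-j}n\,\Delta_j=\frac1n\sum_{i=0}^{n-1}f(t_i).$$
Together with (4), this proves (ii). ∎

Apply the lemma to $c_k$ along $u_k^0,\dots,u_k^n$, and to $h_k$ along $x_{k+1}^0,\dots,x_{k+1}^n$. Both sequences are monotone by (1). Call the resulting affine functions $\hat c_k$ and $\hat h_k$, and define
$$Z(\omega;a,\mu)=\sum_{k=1}^T\big[\hat c_k(r_k)+\hat h_k(r_{k+1})\big],$$
where $r_1,\dots,r_{T+1}$ are generated from $\omega\in[0,1]^T$ by steps 1 and 3 of Algorithm 1.

This definition makes sense for every $\mu\in[0,1]^{T\times n}$. The function $Z$ is affine in $\omega$, and it is jointly continuous in $(\omega,a,\mu)$ by **P3**. When $\mu$ is matched to $a$, Lemmas 4.1 and 4.2(i) show that
$$\text{the cost of Algorithm 1 under }\omega\text{ is at most }Z(\omega;a,\mu).\tag{5}$$

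### 4.3. Choice of the Scenarios.

Regard a point $p\in[0,1]^T$ as a forecast of $\omega$. We say that a splitting $a$ is *aligned* with $p$ if
$$a_{k,j}>0\quad\Longrightarrow\quad p_k\in I_j.$$
Thus the $j$th average receives only disturbances whose forecast lies in $I_j$.

**Lemma 4.3.** *If $a$ is aligned with $p$ and $\mu$ is matched to $a$, then $Z(p;a,\mu)\le(1+\frac1n)J^*$.*

*Proof.* Run Algorithm 1 with $\omega=p$. We claim that
$$X_{k,j}>0\quad\Longrightarrow\quad r_{k,j}\in I_j.\tag{6}$$
This is vacuous for $k=1$. Suppose that it holds at time $k$, and that $X_{k+1,j}>0$.

* If $\mu_{k,j}>0$, then (2) gives $a_{k,j}>0$, so $p_k\in I_j$.
* If $\mu_{k,j}<1$, then (2) gives $X_{k,j}>0$, so $r_{k,j}\in I_j$.

Every point that has positive weight in the average $r_{k+1,j}$ therefore lies in $I_j$. This proves (6).

By (1), each of the conditions $x_k^j\ne x_k^{j-1}$ and $u_k^j\ne u_k^{j-1}$ implies $X_{k,j}>0$. Hence Lemma 4.2(ii) applies to every term of $Z$, and
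$$Z(p;a,\mu)\le\frac1n\sum_{i=0}^n\ \sum_{k=1}^T\big[c_k(u_k^i)+h_k(x_{k+1}^i)\big].$$
By **P3**, each of the $n+1$ inner sums is at most $J^*$. ∎

A minimax argument would now produce a mixture of controllers that is good against every $\omega$. However, mixing controllers can increase their order. A fixed point gives a single controller.

**Lemma 4.4.** *There exist $p$, $a$ and $\mu$ such that $a$ is aligned with $p$, $\mu$ is matched to $a$, and $p$ maximizes $Z(\cdot\,;a,\mu)$ over $[0,1]^T$.*

*Proof.* Kakutani's (1941) theorem states that a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

Consider the set of triples $(p,a,\mu)$ with $p\in[0,1]^T$, $a$ a splitting, and $\mu\in[0,1]^{T\times n}$. Map each triple to the product of three sets:

1. *The maximizers of $Z(\cdot\,;a,\mu)$.* They form a nonempty face of the cube, because $Z$ is affine in $\omega$. The graph is closed because $Z$ is continuous.
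2. *The splittings aligned with $p$.* They form a product of faces of simplices, which are nonempty because the $I_j$ cover $[0,1]$. The graph is closed because each condition "$a_{k,j}=0$ or $p_k\in I_j$" is closed.
3. *The gains matched to $a$.* They form a nonempty box. The graph is closed because $X_{k+1,j}$ is continuous in $a$.

Any fixed point has the required properties. ∎

### 4.4. Proof of the Upper Bounds.

*Proof of Theorem 3.1(i).* Take $(p,a,\mu)$ from Lemma 4.4. By Lemma 4.1, Algorithm 1 is feasible and has order $m$. By (5) and Lemma 4.3, its cost under any $\omega$ is at most
$$Z(\omega;a,\mu)\le Z(p;a,\mu)\le\Big(1+\frac1{m+1}\Big)J^*.\qquad∎$$

Letting $m$ grow recovers the known optimality theorem, in the form needed below.

**Corollary 4.1** (Bertsimas et al. 2010; Iancu et al. 2013). *Problem 1.1 has an optimal policy of the form $u_k=q_{k,0}+\sum_{t<k}q_{k,t}w_t$. This remains true if the costs are allowed to be negative.*

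*Proof.* Restrict each $h_k$ to a compact interval containing all reachable states, and add constants to make the costs nonnegative. For every $m$, part (i) gives controls that are affine functions of the past disturbances, with values in $[L_k,U_k]$. Such functions on the disturbance box form a compact set, so a subsequence converges as $m\to\infty$. The stage costs are lower semicontinuous. Hence the limit policy has cost at most $J^*$ under every disturbance sequence. ∎

*Proof of Theorem 3.1(ii).* We implement the policy of Corollary 4.1 with $m$ stored numbers.

At times $k\le m+2$, store $w_1,\dots,w_{k-2}$. The quantity $x_k-w_{k-1}=x_{k-1}+u_{k-1}$ is an affine function of these. Thus the whole history is an affine function of $x_k$ and the memory.

At times $k\ge m+3$, store instead the partial sums $q_{l,0}+\sum_{t<k}q_{l,t}w_t$ for $l=k,\dots,T$. There are $T-k+1\le m$ of them. All updates are affine, including the one that changes the representation. ∎

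### 4.5. Counterexamples to potential improvements.

*Proof of Theorem 3.1(iii).* It suffices to take $T=2m+3=2n+1$, since periods with no control, disturbance or cost can be appended. Fix $\lambda\ge2$, and consider the following inventory problem, with $x_1=0$ and demands $-w_k$.

* In period $k\le n+1$, a fixed delivery of $\lambda^k$ units arrives at no cost. The demand is $\lambda^k(1-v_k)$, where $v_k\in[0,1]$ is uncertain.
* In period $n+1+i$, for $i=1,\dots,n$, the demand is exactly $\lambda^i$. Up to $\lambda^i$ units can be ordered at unit price $\lambda^{-i}$. We write the order as $\lambda^i(1-z_i)$ with $z_i\in[0,1]$, so that it costs $1-z_i$.
* The unit backlogging cost is $1$. The unit holding cost is $\lambda^{-k}$ in periods $k\le n$, and $\lambda^{-n-2}$ afterwards.

For $k\le n+1$, we have $x_{k+1}=\sum_{t\le k}\lambda^tv_t$. The policy $z_i=v_i$ never backlogs. Its holding cost is at most $v_k+2/\lambda$ in period $k\le n$, and at most $2/\lambda$ in every later period. Therefore
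$$0<J^*\le n+2T/\lambda.\tag{7}$$

Suppose that, along a sequence $\lambda\to\infty$, there are controllers of order $m$ with worst-case cost at most a constant $C<n+1$. Each produces an affine map
$$z(v)=z(0)+Qv,\qquad Q\in\mathbb R^{n\times(n+1)}.$$
Since $z(v)\in[0,1]^n$ for all $v\in[0,1]^{n+1}$, the entries of $z(0)$ and $Q$ are bounded. We may assume that they converge.

No uncertainty remains after period $n+1$. Hence both $z(v)$ and $x_{n+2}/\lambda^{n+1}$ are affine functions of the $n$ numbers $(x_{n+2},s_{n+2})$. It follows that the $(n+1)\times(n+1)$ matrix
$$\begin{pmatrix}Q\\ \lambda^{-n}\ \ \cdots\ \ \lambda^{-1}\ \ 1\end{pmatrix}\tag{8}$$
is singular, and so is its limit.

The final backlogging cost is at most $C$, which gives
$$\sum_{i=1}^n\lambda^iz_i(v)\le C+\sum_{t=1}^{n+1}\lambda^tv_t.$$
If $v$ is supported on its first $j\ge0$ coordinates, then $z_i(v)\le(C+2\lambda^j)/\lambda^i$, and this tends to zero for $i>j$. In the limit, therefore, $z(0)=0$ and $Q_{it}=0$ for $i>t$. The limit of (8) is thus upper triangular, with last diagonal entry $1$. Since it is singular, $Q_{jj}=0$ for some $j\le n$.

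Now take $v_1=\dots=v_j=1$, with all other coordinates zero. The first $j$ periods have holding cost at least $j$. Also, $z_i(v)\to0$ for every $i\ge j$, so the limiting ordering cost is at least $n-j+1$. The total is at least $n+1>C$, a contradiction.

The best cost at order $m$ therefore has lower limit at least $n+1$ as $\lambda\to\infty$. Comparing with (7) gives the ratio $1+1/n$. ∎

**Corollary 4.2.** *Fix $M$. Consider policies that are affine in the current state and in the states, controls and disturbances of the last $M$ periods. Their worst-case ratio, over all instances and horizons, is exactly $2$.*

*Proof.* The class contains the controllers of order zero, which gives the upper bound. For the lower bound, take the example with $n=1$ and insert $M$ periods with no control, disturbance or cost before the last one. The last order is then an affine function of the current state alone, and the preceding proof applies. ∎

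## 5. An application in approximate Dynamic Programming.

Lemma 4.4 does not provide an efficient algorithm, except when $m=0$, where there is only one splitting. In this section, we obtain an algorithm by translating memory into a property of value functions.

An *$n$-piece function* is a maximum of $n$ affine functions on a compact interval, extended by $+\infty$. A *supersolution* is a sequence $\psi_1,\dots,\psi_{T+1}$ with $\psi_{T+1}\ge0$ and $\psi_k\ge B_k\psi_{k+1}$ for $k\le T$. Let $E_k=[x_k^0,x_k^n]$. This interval depends only on the two extreme scenarios, and not on the splitting.

**Proposition 5.1.**

*(i) There is a supersolution of $n$-piece functions with $\psi_1(x_1)\le(1+\frac1n)J^*$, such that $\psi_k$ has domain $E_k$ and $0\le\psi_k\le2J^*$ on it. If the stage costs are Lipschitz on their domains, with constants summing to $\Lambda$, then all slopes can be taken in $[-\Lambda,\Lambda]$.*

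*(ii) Every supersolution of $n$-piece functions with $\psi_1(x_1)<\infty$ yields an affine controller of order $n-1$ with worst-case cost at most $\psi_1(x_1)$. For piecewise affine costs, it is found by solving $T$ linear programs.*

*Proof.* (i) Take $(a,\mu)$ from Lemma 4.4. With $r^+$ as in (3), define $V_{T+1}=0$ and
$$V_k(r)=\hat c_k(r)+\max_{\omega\in[0,1]}\big[\hat h_k(r^+)+V_{k+1}(r^+)\big].$$
By induction, the bracket is jointly affine in $(r,\omega)$, so $V_k$ is affine. We have $V_1(0)=\max_\omega Z(\omega;a,\mu)\le(1+\frac1n)J^*$. Lemma 4.2(i) and **P3** give $0\le V_k\le2J^*$ on $[0,1]^n$. Put
$$\psi_k(x)=\min\{V_k(r):r\in[0,1]^n,\ \hat x_k(r)=x\}.$$
This is a continuous knapsack problem. Its value is an $n$-piece function on $E_k$, whose slopes are the ratios $\partial_jV_k/X_{k,j}$ for $X_{k,j}>0$. If $r$ attains the minimum, then (3) and Lemma 4.2(i), applied with the control $\hat u_k(r)$, give
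$$(B_k\psi_{k+1})(x)\le V_k(r)=\psi_k(x).$$

Let $\Lambda_k$ be the sum of the Lipschitz constants from time $k$ onward. Backward induction and (2) give
$$|\partial_jV_k|\le \operatorname{Lip}(c_k)D_{k,j}+\big(\operatorname{Lip}(h_k)+\Lambda_{k+1}\big)(1-\mu_{k,j})X_{k+1,j}\le\Lambda_kX_{k,j},$$
which bounds the slopes.

(ii) Let $e_k$ be the left endpoint of the domain of $\psi_k$. Let its pieces have lengths $d_{k,j}\ge0$ and slopes $\sigma_{k,j}$. On the box $S_k=\prod_j[0,d_{k,j}]$, define
$$y_k(s)=e_k+\sum_js_j,\qquad A_k(s)=\psi_k(e_k)+\sum_j\sigma_{k,j}s_j.$$
By convexity, $\psi_k(x)=\min\{A_k(s):s\in S_k,\ y_k(s)=x\}$. We claim that there are affine maps $u=u(s)$ and $s^+=s^+(s,w)$ such that, on $S_k\times\mathcal W_k$,
$$\begin{gathered}s^+\in S_{k+1},\qquad y_{k+1}(s^+)=y_k(s)+u+w,\\ c_k(u)+h_k\big(y_{k+1}(s^+)\big)+A_{k+1}(s^+)-A_k(s)\le0.\end{gathered}\tag{9}$$

To see this, consider an auxiliary problem with $2n+1$ periods and initial state $e_k$.

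* The first $n$ periods have zero controls and disturbances $s_j\in[0,d_{k,j}]$.
* The next period is a copy of period $k$.
* The last $n$ periods have zero disturbances and controls $-s_j^+\in[-d_{k+1,j},0]$. The final state must equal $e_{k+1}$.

Its objective is the left side of the inequality in (9). Each $s_j$ is a difference of consecutive states, so $-A_k(s)$ is a sum of affine state costs. Likewise, $A_{k+1}(s^+)$ is a sum of affine control costs. This is therefore an instance of Problem 1.1 with signed costs. Its value is
$$\max_{s\in S_k}\big[(B_k\psi_{k+1})(y_k(s))-A_k(s)\big]\le0,$$
so Corollary 4.1 proves the claim.

Start from $s\in S_1$ with $y_1(s)=x_1$ and $A_1(s)=\psi_1(x_1)$, and apply these maps in succession. Summing (9) and using $A_{T+1}\ge0$ bounds the total cost by $\psi_1(x_1)$. One coordinate of $s$ can be recovered from $x_k=y_k(s)$, so the order is $n-1$.

For piecewise affine costs, (9) is a finite system of constraints that are affine in the unknown coefficients and affine in $(s,w)$, which ranges over a box. Its robust counterpart is a linear program of polynomial size (Ben-Tal et al. 2004). ∎

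Thus $\lceil1/\varepsilon\rceil$ pieces per stage certify the optimal value to relative accuracy $\varepsilon$, for every horizon. By comparison, approximation schemes for scalar stochastic dynamic programs (Halman et al. 2014; Halman and Nannicini 2019) allow an error of order $\varepsilon/T$ per stage, and their bounds on the number of pieces grow with $T$. With boundedly many pieces, we can search for the supersolution directly.

**Theorem 5.1.** *Fix $m$, and let $0<\varepsilon\le1$. Suppose that the stage costs are piecewise affine, with $N$ pieces in total, and that $J^*>0$. An affine controller of order $m$ with worst-case cost at most $(1+\frac1{m+1}+\varepsilon)J^*$ can be computed using $T$ linear programs of polynomial size, and a number of further arithmetic operations polynomial in*
$$N,\qquad 1/\varepsilon,\qquad \log\big(2+\Lambda\max_k|E_k|/J^*\big).$$

If $J^*=0$, the explicit controller of order zero is already optimal.

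*Proof.* For piecewise affine convex $\psi$, every slope of $B_k\psi$ is a slope of $h_k+\psi$ or the negative of a slope of $c_k$. Hence each $J_k^*$ has $O(N)$ pieces, and $J^*$ and the intervals $E_k$ can be computed directly.

Put $\eta=\varepsilon J^*/(2T+2)$ and $\theta=\eta/(2J^*)$. An affine function on $E_k$ has the form $\ell(x)=H-\sigma|x-e|$, where $e$ is an endpoint of $E_k$ and $\sigma\ge0$. Call it a *grid line* if

* $H$ is a multiple of $\eta$ in $[0,2J^*+\eta]$, and
* either $\sigma=0$, or $\sigma=\Lambda(1-\theta)^i$ for an integer $i\ge0$ and $\sigma|E_k|\ge(1-\theta)\eta$.

The number of grid lines is polynomial in the stated quantities.

Take the supersolution from Proposition 5.1(i), and let $\ell$ be a piece of $\psi_k$. It lies below $\psi_k$ and touches it, so $0\le H\le2J^*$. Round $H$ up to the grid. Replace $\sigma$ by zero if $\sigma|E_k|\le\eta$, and otherwise round it down to the grid. The resulting grid line $\ell'$ satisfies $\ell'\ge\ell$. In the first case, $\ell'\le\ell+2\eta$. In the second case,
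$$\ell'\le\eta+\theta H+(1-\theta)\ell\le\psi_k+2\eta.$$
The maximum $\chi_k$ of the rounded pieces therefore satisfies $\psi_k\le\chi_k\le\psi_k+2\eta$. We may take $\chi_{T+1}=0$ on $E_{T+1}$. By **P1**,
$$\chi_k+2\eta\ge B_k\chi_{k+1}.\tag{10}$$

Form a layered graph. For $k\le T$, layer $k$ consists of all maxima of $n$ grid lines on $E_k$. The last layer consists of the zero function on $E_{T+1}$. Join two functions in consecutive layers when they satisfy (10). For fixed $n$, the graph has polynomial size, and each arc is tested by comparing two explicit piecewise affine functions.

Find a path through all the layers that minimizes $\chi_1(x_1)$. The rounded functions show that this minimum is at most $(1+\frac1n)J^*+2\eta$. Along the path, the functions $\chi_k+2\eta(T+1-k)$ form a supersolution, whose initial value is at most $(1+\frac1n+\varepsilon)J^*$. Proposition 5.1(ii) completes the proof. ∎

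## 6. Conclusions. Future Directions.

We have determined the worst-case price of limited memory for affine control of Problem 1.1, for every order and every horizon. The upper bound uses only the convexity of the costs, the monotonicity of the Dynamic Programming policy, and a fixed point. The matching lower bound occurs in an ordinary inventory model.

Two questions remain open. First, the algorithm of Theorem 5.1 is exponential in $m$, and we do not know whether the guarantee can be approached in time polynomial in both $m$ and the input size. Second, the extremal instances use prices and demands on widely separated scales. It would be useful to know whether the loss decays faster than $1/m$ when the ratios between these scales are bounded.

## 7. Appendix.

### 7.1. Dynamic Programming Solution.

We prove **P1**–**P3**. The function
$$g(y)=\max_{w\in\mathcal W_k}\big[h_k(y+w)+\psi(y+w)\big]$$
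is closed and convex, as a supremum of such functions. Minimizing $c_k(u)+g(x+u)$ over the compact interval $[L_k,U_k]$ preserves both properties. Whenever the minimum is finite, the set of minimizers is nonempty and compact. The other assertions of **P1** follow from the definition of $B_k$.

For **P2**, take $\psi=J^*_{k+1}$. Let $d=x'-x>0$, $u=u_k^*(x)$ and $u'=u_k^*(x')$.

Suppose that $u'>u$. Convexity gives
$$g(x+u')+g(x'+u)\le g(x+u)+g(x'+u').$$
Exchanging the two controls thus does not increase the sum of the two objective values. Hence $u$ is also optimal at $x'$, contradicting the minimality of $u'$.

Suppose next that $u'<u-d$. Convexity gives
$$c_k(u'+d)+c_k(u-d)\le c_k(u')+c_k(u).$$
Using $u'+d$ at $x$ and $u-d$ at $x'$ exchanges the two arguments of $g$, so again the sum does not increase. Hence $u'+d<u$ is optimal at $x$, contradicting the minimality of $u$. This proves **P2**.

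Finally, under $u^*$,
$$c_k(u_k)+h_k(x_{k+1})+J_{k+1}^*(x_{k+1})\le J_k^*(x_k).$$
Induction and summation give the first part of **P3**. By **P2**, each $u_k^*$ is Lipschitz on its domain, so the trajectories depend continuously on the disturbances. The stage costs are continuous on their domains, which completes the proof. ∎
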